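\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,booktabs,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}[2]{D(#1\,\|\,#2)}

\title{On the Exact Speed of Social Learning from Repeated Votes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learners who exchange only their current predictions communicate cheaply, but lose much of the evidence behind those predictions. For Bayesian agents who repeatedly draw private samples and observe each other's votes, Harel, Mossel, Strack and Tamuz showed that the exponential rate at which the error decays stays bounded as the group grows. The rate itself has remained unknown, even for two agents with Gaussian samples. We determine it for any number $n$ of agents who all observe each other: it is the unique solution of a scalar equation built from the agents' Hoeffding exponents. With two states, the result covers myopic agents and every Nash equilibrium of forward-looking agents. For myopic agents with identically distributed samples, it covers any finite number of states. We also prove that no protocol makes every agent learn faster, so self-interested voting is rate-optimal. With identically distributed Gaussian samples, $n$ agents learn exactly $4n/(1+\sqrt n)^2$ times as fast as one. Finally, on any strongly connected network of at least two agents with identically distributed samples, these agents learn strictly faster than they would alone.
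\end{abstract}

\section{Introduction}

Learning is often spread over many participants who each hold their own data. What they achieve together depends on what they exchange, which may be (1) raw samples, (2) beliefs or other real-valued summaries~\cite{LJS18}, or (3) only a vote for the answer they currently favor. The third option is the cheapest, and it is the only one available when participants merely see each other's decisions. It is also hard to analyze. A vote depends on earlier votes, so a Bayesian learner must work out how much of what she hears is an echo of what she said. On general networks this inference is PSPACE-hard~\cite{HJMR19}.

Agreement and eventual learning in this setting have been studied extensively~\cite{GK03,MST15}. We are interested in the \emph{speed} of learning. Each of $n$ agents draws one sample per round and then votes on an unknown state. If her error probability in round $t$ is $e^{-rt+o(t)}$, what is $r$?

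Harel, Mossel, Strack and Tamuz~\cite{HMST21} gave one side of the answer. For myopic agents who all observe each other, they computed the exponent of \emph{rational groupthink}, the event that everyone is wrong in every round. This gives an upper bound on $r$ that stays bounded as $n$ grows. Upper bounds independent of $n$ were later proved for forward-looking agents on general networks~\cite{HST24}, and for the slowest agent under arbitrary strategies~\cite{Bra25}. These works leave the rate of rational agents undetermined. We know of no earlier proof that two such agents who observe each other learn at a higher rate than one agent alone.

Our main contribution is the exact rate, a number $R$ defined in~\eqref{eq:R} below. We prove the following.
\begin{itemize}
\item On any network and under any strategies, some agent has rate at most $R$ (Theorem~\ref{thm:limit}). A simple protocol attains $R$ on every strongly connected network (Theorem~\ref{thm:protocol}).
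\item On the complete network, rational agents have rate exactly $R$ (Theorem~\ref{thm:main}).
\item On general networks, a rational agent who observes $k$ others learns at least as fast as a complete network of $1+\lceil k/2\rceil$ agents (Theorem~\ref{thm:network}).
\end{itemize}
The proof of the second result never computes a belief. We first show that it is rare for all agents to doubt the true state at the same time. We then show that, if the public record of votes remains ambiguous from one round to the next, all agents must doubt the true state together with comparable probability.

Section~\ref{sec:model} sets up the model and Section~\ref{sec:analysis} proves the results. Section~\ref{sec:comparative} compares them with earlier work and credits the ideas we borrow. Section~\ref{sec:numerical} evaluates the rates for Gaussian samples, and Section~\ref{sec:conclusion} concludes with what remains open.

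\section{Model}
\label{sec:model}

\begin{algorithm}[ht!]
\caption{Learning from repeated votes (the setting of~\cite{HMST21,HST24}).}
\label{alg:votes}
\begin{algorithmic}
\Require finite state set $\Omega$, prior $\pi$ with full support, sample laws $P_{i,f}$, and for each agent $i\in\{1,\dots,n\}$ the set $N_i$ of other agents she observes.
\State draw the hidden state $\omega\sim\pi$ and a private random seed $U_i$ for each agent
\For{$t=1,2,\dots$, simultaneously for all agents $i$}
\State \textbf{draw} a private sample $X_{i,t}\sim P_{i,\omega}$
\State \textbf{vote} $a_{i,t}\in\Omega$, using $U_i$, $X_{i,1},\dots,X_{i,t}$ and the votes of $N_i$ before round $t$
\EndFor
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:votes} describes the interaction, and Table~\ref{tab:notation} collects the notation. A \emph{strategy} is a sequence of measurable maps from an agent's information to her vote. The network is \emph{complete} if every agent observes all the others. It is \emph{strongly connected} if every agent can be reached from every other through a chain of observations.

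\begin{table}[ht!]
\caption{Notation}
\label{tab:notation}
\centering\small
\begin{tabular}{p{2.2cm}p{12.3cm}}
\toprule
Symbol & Meaning\\
\midrule
$M$ & Number of states, $M=|\Omega|\ge2$.\\
$\Prob_f$, $\E_f$ & Probability and expectation given $\omega=f$.\\
$Z_{i,t}$ & Private data $(U_i,X_{i,1},\dots,X_{i,t})$ of agent $i$.\\
$\F_{i,t}$ & Her information: $Z_{i,t}$ and the votes of $N_i$ before round $t$.\\
$p_{i,t}(f)$ & Her posterior $\Prob(\omega=f\mid\F_{i,t})$.\\
$d_{i,t}$ & Her \emph{doubt} $1-p_{i,t}(\omega)$, the posterior mass she puts on false states.\\
$e_{i,t}$ & Her error probability $\Prob(a_{i,t}\ne\omega)$.\\
$\rho_i$, $\bar\rho_i$ & The $\liminf$ and $\limsup$ of $-\frac1t\log e_{i,t}$. We call $\rho_i$ her \emph{rate}.\\
$\KL{Q}{P}$ & Kullback--Leibler divergence, with natural logarithms.\\
\bottomrule
\end{tabular}
\end{table}

A \emph{myopic} agent votes for a state of largest posterior. A \emph{forward-looking} agent with discount factor $\delta\in(0,1)$ maximizes $\E\sum_{t\ge1}\delta^{t-1}\one\{a_{i,t}=\omega\}$ and does not observe her payoffs. She may vote against her belief in order to draw information out of the others. We use only the following consequence of rationality.

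\begin{definition}[Plausible Votes]
\label{def:plausible}
For $\kappa\in(0,1]$, a strategy profile is \emph{$\kappa$-plausible} if $p_{i,t}(a_{i,t})\ge\kappa$ almost surely for all $i$ and $t$. It is \emph{plausible} if this holds for some $\kappa>0$.
\end{definition}

\begin{lemma}[Rational Votes Are Plausible]
\label{lem:plausible}
\leavevmode
\begin{enumerate}
\item[(a)] Myopic agents are plausible under any tie-breaking rule. Every Nash equilibrium of forward-looking agents is plausible if $M=2$, and also if $\delta<1/M$.
\item[(b)] In a $\kappa$-plausible profile, $e_{i,t}\le\Prob(b\neq\omega)/\kappa$ for every $\F_{i,t}$-measurable guess $b$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:plausible}.

We also use the rectangle property of communication protocols. A \emph{history} $h=(h_{i,t})$ is a finite or infinite table of votes. Feed agent $i$'s strategy her own private data and the votes listed in $h$. Let $\tau_i^h$ be the first round in which its output differs from $h_{i,t}$, with $\tau_i^h=\infty$ if there is none. The event $\{\tau_i^h>t\}$ depends only on $Z_{i,t}$. By induction on $t$, on any network,
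\begin{equation}
\label{eq:rectangle}
\{\text{the votes agree with $h$ in rounds }1,\dots,t\}=\bigcap_{i=1}^n\{\tau_i^h>t\}.
\end{equation}
We identify a history with the event that it occurs.

\section{Analysis}
\label{sec:analysis}

We show that \textbf{a single number $R$} is both \textbf{the best rate that any protocol can guarantee to all agents} and \textbf{the rate of rational agents on the complete network}.

\subsection{Assumptions}

The first two assumptions are in force throughout.

\begin{assumption}[Independence]
\label{ass:indep}
Given $\omega$, the samples are independent across agents and rounds. The seeds are independent of each other, of the state and of the samples.
\end{assumption}

\begin{assumption}[Finite Divergences]
\label{ass:kl}
For all $i$ and $f\neq g$, we have $0<\KL{P_{i,f}}{P_{i,g}}<\infty$.
\end{assumption}

Likelihood ratios may be unbounded, so Gaussian samples are allowed. The next assumption is used only where it is stated.

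\begin{assumption}[Two States or Identical Sample Laws]
\label{ass:sym}
Either $M=2$, or the laws $P_{i,f}$ do not depend on $i$.
\end{assumption}

For $f\ne g$ and $r\ge 0$, the Hoeffding exponent~\cite{Hoe65,Bla74} of agent $i$ is
\[
\varphi_i^{fg}(r)=\inf\big\{\KL{Q}{P_{i,f}}:\ \KL{Q}{P_{i,g}}\le r\big\}.
\]
It measures how unlikely it is, in state $f$, that her samples look compatible with $g$ at level $r$. The function is nonincreasing and finite. It is convex because divergence is convex, and hence it is continuous on $(0,\infty)$. It vanishes exactly when $r\ge\KL{P_{i,f}}{P_{i,g}}$; the ``only if'' direction follows from Pinsker's inequality and lower semicontinuity of divergence. Consequently there is a unique $R>0$ such that
\begin{equation}
\label{eq:R}
R=\Phi(R),\qquad\text{where}\quad\Phi(r)=\min_{f\ne g}\ \sum_{i=1}^n\varphi_i^{fg}(r).
\end{equation}
Under Assumption~\ref{ass:sym}, the minimum over $g$ can be moved inside the sum:
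\begin{equation}
\label{eq:swap}
\Phi(r)=\min_f\sum_{i=1}^n\min_{g\ne f}\varphi_i^{fg}(r).
\end{equation}

\subsection{Bounding the Speed of Arbitrary Strategies}

An agent who is rarely wrong can rarely break a correct consensus. She must then be slow to break a wrong one, since both look the same to her apart from her own samples. This limits every strategy profile.

\begin{theorem}[Speed Limit]
\label{thm:limit}
Consider any network and any strategies. If $\rho_i\ge R$ for all $i$, then $\rho_i=\bar\rho_i=R$ for all $i$. In particular, $\min_i\rho_i\le R$ always holds.
\end{theorem}

\begin{proof}
Suppose that $\rho_i\geq R$ for all $i$. Let $(f,g)$ attain the minimum in $\Phi(R)$, and fix $\varepsilon>0$. By continuity of $\varphi_i^{fg}$ at $R$, there are laws $Q_i$ and numbers $0<u<v<R$ such that, for all $i$,
\[
\KL{Q_i}{P_{i,g}}<u,\qquad \KL{Q_i}{P_{i,f}}\le\varphi_i^{fg}(R)+\varepsilon.
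\]

\emph{Step 1: a consensus that is rarely broken.} Since $\rho_i>v$ and $\pi_g>0$, there is a constant $C$ with $\Prob_g(a_{i,t}\ne g)\le Ce^{-vt}$ for all $i,t$. By the Borel--Cantelli lemma, $\Prob_g$-almost surely all votes eventually equal $g$. There are countably many infinite histories of this kind, so one of them, $h$, has positive probability under $\Prob_g$. Let $T_0$ be a round from which all its entries equal $g$, and write $\tau_i=\tau_i^h$. By~\eqref{eq:rectangle}, $c_i:=\Prob_g(\tau_i=\infty)>0$ for each $i$.

Let $t\ge T_0$. If $\tau_i=t$ and $\tau_j=\infty$ for all $j\neq i$, then $a_{i,t}\ne g$. Independence therefore gives
\begin{equation}
\label{eq:break}
\Prob_g(\tau_i=t)\le C'e^{-vt}\quad(t\ge T_0),\qquad C'=C\Big/\prod_jc_j.
\end{equation}

\emph{Step 2: the consensus survives samples from $Q_i$.} Fix $i$. For $T\ge T_0$, let $\nu$ be the law of agent $i$'s private data when her seed has its usual law, her first $T$ samples come from $P_{i,g}$, and her later samples come from $Q_i$, all independently. For $t>T$, the log-likelihood ratio of $\nu$ to $\Prob_g$ on $Z_{i,t}$ is
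\[
\Lambda_t=\sum_{l=T+1}^t\log\frac{dQ_i}{dP_{i,g}}(X_{i,l}).
\]
Under $\nu$ its increments are i.i.d.\ with mean less than $u$. By the strong law of large numbers there is a constant $\beta$, independent of $T$, such that
\[
\nu\big(\Lambda_t\le \beta+u(t-T)\text{ for all }t>T\big)\ge1-c_i/3.
\]
Changing measure and using~\eqref{eq:break},
\[
\nu(T<\tau_i<\infty)\le\frac{c_i}3+\sum_{t>T}e^{\beta+u(t-T)}C'e^{-vt}
=\frac{c_i}3+\frac{C'e^{\beta-vT}}{e^{v-u}-1}.
\]
Fix $T$ so large that the right side is at most $2c_i/3$. Since $\nu(\tau_i>T)=\Prob_g(\tau_i>T)\ge c_i$, we obtain $\nu(\tau_i=\infty)\ge c_i/3$.

\emph{Step 3: the consensus in the wrong state.} Let $\Lambda_t'$ be the log-likelihood ratio of $\nu$ to $\Prob_f$ on $Z_{i,t}$. It exists because $P_{i,g}\ll P_{i,f}$ and $Q_i\ll P_{i,f}$. Under $\nu$, we have $\Lambda'_t/t\to\KL{Q_i}{P_{i,f}}$ almost surely. With $\gamma_i=\varphi_i^{fg}(R)+2\varepsilon$, it follows that
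\[
\Prob_f(\tau_i>t)\ge e^{-\gamma_it}\,\nu(\tau_i>t,\ \Lambda'_t\le\gamma_it)\ge e^{-\gamma_it}\big(c_i/3-o(1)\big).
\]
For $t\ge T_0$, if all $\tau_i>t$ then everyone votes $g$ in round $t$. Hence $e_{j,t}\ge\pi_f\prod_i\Prob_f(\tau_i>t)$ for every $j$. This gives $\bar\rho_j\le\sum_i\gamma_i=R+2n\varepsilon$. Let $\varepsilon\to0$.
\end{proof}

\subsection{Convergence of Rational Agents on the Complete Network}

We start with a classical fact about one agent's samples. The event $B_{i,t}^{fg}$ below should be read as ``agent $i$'s own samples rule out $g$ in favor of $f$''.

\begin{lemma}[Accuracy of Private Tests]
\label{lem:tests}
Fix $r>0$. For all $i$, $t$ and $f\ne g$, there is an event $B_{i,t}^{fg}$, determined by $X_{i,1},\dots,X_{i,t}$, such that
\[
\Prob_g\big(B_{i,t}^{fg}\big)\le e^{-rt},\qquad 1-\Prob_f\big(B_{i,t}^{fg}\big)\le e^{-t\varphi_i^{fg}(r)}.
\]
\end{lemma}

The event is a likelihood-ratio test, as in~\cite{Hoe65,Bla74}. Appendix~\ref{app:tests} gives the proof. Rational agents do not run these tests; we use them only in the analysis.

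Put $G_{i,t}^f=\bigcap_{g\ne f}B_{i,t}^{fg}$. Let $G_{i,t}$ be the event that $G_{i,t}^f$ holds for $f=\omega$, so that agent $i$'s samples rule out every false state. By Lemma~\ref{lem:tests}, a union bound and independence, every set $I$ of agents satisfies
\begin{equation}
\label{eq:allfail}
\Prob(G_{i,t}\text{ fails for all }i\in I)\le M^{|I|}\exp\Big(-t\min_f\sum_{i\in I}\min_{g\ne f}\varphi_i^{fg}(r)\Big).
\end{equation}

\begin{lemma}[Joint Doubt Is Rare]
\label{lem:doubt}
On any network, under any strategies and for any $r>0$,
\begin{equation}
\label{eq:onedoubt}
\E\big[d_{i,t}\one_{G_{i,t}}\big]\le Me^{-rt}.
\end{equation}
If Assumption~\ref{ass:sym} holds, then moreover
\[
\Psi_t:=\E\prod_{i=1}^nd_{i,t}\le(nM+M^n)\,e^{-Rt}.
\]
\end{lemma}

\begin{proof}
The event $G_{i,t}^f$ belongs to $\F_{i,t}$. So for $g\ne f$,
\[
\E\big[\one\{\omega=f\}\,p_{i,t}(g)\one_{G_{i,t}^f}\big]
\le\E\big[p_{i,t}(g)\one_{G_{i,t}^f}\big]
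=\pi_g\Prob_g\big(G_{i,t}^f\big)\le\pi_ge^{-rt}.
\]
Summing over $f$ and $g\ne f$ gives~\eqref{eq:onedoubt}. Now take $r=R$. Since doubts lie in $[0,1]$,
\[
\prod_id_{i,t}\le\sum_id_{i,t}\one_{G_{i,t}}+\one\{G_{i,t}\text{ fails for all }i\}.
\]
Take expectations and apply~\eqref{eq:onedoubt}, \eqref{eq:allfail}, \eqref{eq:swap} and $\Phi(R)=R$.
\end{proof}

Lemma~\ref{lem:doubt} alone does not bound an individual's error, because different agents could doubt on different occasions. The next lemma rules this out on the complete network.

For a finite history $h$, let $w_f(h)=\Prob(\omega=f,\ h)$. Rank the states by $w_f(h)$, breaking ties in a fixed order, and let $s(h)$ be the weight of the \emph{second} state. Define
\[
S_t=\sum_{h\text{ of length }t}s(h),
\]
and note that $S_0\le1$. An observer who sees $t$ rounds of votes and guesses the top-ranked state errs with probability at most $(M-1)S_t$.

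\begin{lemma}[Lasting Ambiguity Forces Joint Doubt]
\label{lem:step}
On the complete network, every $\kappa$-plausible profile satisfies, for all $t\ge1$,
\[
S_t^{\,n+1}\le\Psi_t\,\Big(\frac{M^nS_{t-1}}{\kappa}\Big)^{n}.
\]
\end{lemma}

\begin{proof}
Fix a history $h'$ of length $t$ with $s(h')>0$. It consists of a history $h$ of length $t-1$ followed by votes $(a_1,\dots,a_n)$. At least one of the two top-ranked states for $h'$ is not the top-ranked state for $h$. Call it $f$. Then
\begin{equation}
\label{eq:choice}
s(h')\le w_f(h')\le w_f(h)\le s(h),\qquad \Prob(\omega\ne f,\ h')\ge s(h').
\end{equation}

\emph{Step 1: the joint doubt factorizes.} Let $H_i=\{\tau_i^{h'}>t-1\}$ and $H_i'=\{\tau_i^{h'}>t\}$. By~\eqref{eq:rectangle}, $h=\bigcap_iH_i$ and $h'=\bigcap_iH_i'$. On the event $h$ all past votes are fixed, so $p_{i,t}(f)$ equals a function $q_i$ of $Z_{i,t}$ alone. The variables $Z_{i,t}$ are independent under $\Prob_f$, and therefore
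\begin{equation}
\label{eq:factor}
\E\Big[\one\{\omega=f\}\one_{h'}\prod_id_{i,t}\Big]=w_f(h')\prod_iy_i,\qquad y_i:=\E_f[1-q_i\mid H_i'].
\end{equation}

\emph{Step 2: each factor is large.} Let
\[
A_i=h\cap\{a_{i,t}=a_i\}=H_i'\cap\bigcap_{j\ne i}H_j.
\]
Then $h'\subseteq A_i\subseteq h$. By independence, $y_i=\E_f[1-p_{i,t}(f)\mid A_i]$. Because the network is complete, $A_i\in\F_{i,t}$.

If $a_i\ne f$, then $1-p_{i,t}(f)\ge p_{i,t}(a_i)\ge\kappa$ on $A_i$, so $y_i\ge\kappa$.

If $a_i=f$, then $p_{i,t}(f)\ge\kappa$ on $A_i$. Conditioning on $\F_{i,t}$ and using~\eqref{eq:choice},
\begin{align*}
s(h)\,y_i\ \ge\ \Prob(\omega=f,\ A_i)\,y_i
&=\E\big[\one_{A_i}\,p_{i,t}(f)\,(1-p_{i,t}(f))\big]\\
&\ge\kappa\,\E\big[\one_{A_i}(1-p_{i,t}(f))\big]\\
&=\kappa\,\Prob(\omega\ne f,\ A_i)\ \ge\ \kappa\,s(h').
\end{align*}
Since $s(h')\le s(h)$, both cases give $y_i\ge\kappa\,s(h')/s(h)$.

\emph{Step 3: summing over histories.} Write $\Psi(h')=\E[\one_{h'}\prod_id_{i,t}]$. By~\eqref{eq:choice}, \eqref{eq:factor} and Step~2, $\Psi(h')\ge s(h')\,(\kappa s(h')/s(h))^n$. Equivalently,
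\[
s(h')\le\Psi(h')^{\frac1{n+1}}\big(s(h)/\kappa\big)^{\frac n{n+1}}.
\]
This also holds when $s(h')=0$. Sum over $h'$ and apply H\"older's inequality. The terms $\Psi(h')$ add up to $\Psi_t$, and each $h$ has $M^n$ extensions, so
\[
S_t\le\Psi_t^{\frac1{n+1}}\big(M^nS_{t-1}/\kappa\big)^{\frac n{n+1}}.\qedhere
\]
\end{proof}

\begin{theorem}[Exact Rate of Rational Agents]
\label{thm:main}
Let the network be complete and let Assumption~\ref{ass:sym} hold. In every $\kappa$-plausible profile, every agent $i$ satisfies
\[
\lim_{t\to\infty}-\frac1t\log\Prob(a_{i,t}\ne\omega)=R.
\]
Moreover, $e_{i,t}\le(MK/\kappa)\,e^{-R(t-1)}$ for all $t\ge1$, where $K=(nM+M^n)(M^ne^R/\kappa)^n$.

In particular, the rate is $R$ for myopic agents. When $M=2$, it is $R$ in every Nash equilibrium, for every discount factor $\delta<1$.
\end{theorem}

\begin{proof}
We show by induction that $S_t\le Ke^{-Rt}$. For $t=0$, we have $S_0\le1\le K$. If the bound holds at $t-1$, then Lemmas~\ref{lem:doubt} and~\ref{lem:step} give
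\[
S_t^{\,n+1}\le(nM+M^n)\,e^{-Rt}\Big(\frac{M^nKe^{-R(t-1)}}{\kappa}\Big)^n=\big(Ke^{-Rt}\big)^{n+1}.
\]
In round $t$, agent $i$ knows the history of length $t-1$ and could guess its top-ranked state. Lemma~\ref{lem:plausible}(b) gives $e_{i,t}\le MS_{t-1}/\kappa$, which is the stated bound. Thus $\rho_i\ge R$ for all $i$, and Theorem~\ref{thm:limit} yields $\rho_i=\bar\rho_i=R$. The last assertions follow from Lemma~\ref{lem:plausible}(a).
\end{proof}

We record three consequences.

\paragraph{Self-Interest Does Not Lower the Rate.} Myopic agents make no effort to inform each other. Yet by Theorem~\ref{thm:limit}, a designer who controls all their strategies cannot give the slowest agent a higher rate. With two states, neither patience nor the choice of equilibrium affects the rate.

\paragraph{Dependence on the Group Size.} Suppose that the sample laws are identical across agents, and drop the index $i$. Let $\varphi=\min_{f\ne g}\varphi^{fg}$ and $D_{\min}=\min_{f\ne g}\KL{P_f}{P_g}$. Write $R_n$ for the solution of $r=n\varphi(r)$, so that $R_1$ is the rate of a lone Bayesian agent. Since $\varphi(R_n)=R_n/n>0$, we have $R_n<D_{\min}$ and $(n+1)\varphi(R_n)>R_n$. For any $r<D_{\min}$, we have $n\varphi(r)>r$ once $n$ is large. Hence
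\begin{equation}
\label{eq:monotone}
R_1<R_2<R_3<\cdots,\qquad \lim_{n\to\infty}R_n=D_{\min}.
\end{equation}

\paragraph{Weak Agents Add Nothing.} Suppose that a new agent joins a group whose value is $R$, and that all her divergences are at most $R$. Her terms in $\Phi(R)$ vanish, so $R$ is unchanged, even though her samples are informative.

\subsection{Convergence on General Networks}

For designed strategies, the shape of a strongly connected network does not matter.

\begin{theorem}[Optimal Rate of a Protocol]
\label{thm:protocol}
On every strongly connected network, there are strategies with $\rho_i=R$ for all $i$. Hence the maximum of $\min_i\rho_i$ over all strategy profiles equals $R$.
\end{theorem}

\begin{proof}
Use Lemma~\ref{lem:tests} with $r=R$. Order the states cyclically, writing $g^+$ for the successor of $g$, and divide time into blocks of $n$ rounds. Each block starts with a common candidate $g$, which is a fixed state for the first block.

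In the first round $t$ of a block, agent $i$ becomes \emph{alarmed} if $B_{i,t}^{fg}$ holds for some $f\ne g$. She also becomes alarmed when she sees a vote for $g^+$ cast in the current block. Alarmed agents vote $g^+$ for the rest of the block, and the others vote $g$. An alarm reaches everyone within $n-1$ rounds, so the last votes of the block are unanimous. They determine the next candidate, and all alarms are then cleared.

Call a block starting in round $t$ \emph{good} if both of the following hold:
\begin{itemize}
\item no event $B_{i,t}^{f\omega}$ with $f\ne\omega$ occurs;
\item for every $g\ne\omega$, the event $B_{i,t}^{\omega g}$ occurs for some $i$.
\end{itemize}
By Lemma~\ref{lem:tests} and independence, the block fails to be good with probability at most $nMe^{-Rt}+Me^{-t\Phi(R)}=(n+1)Me^{-Rt}$.

A good block advances a false candidate. If the candidate is true, a good block keeps it and all its votes are correct. So all votes in a block are correct whenever it and the preceding $M-1$ blocks are good. For $t>Mn$ this gives $e_{i,t}\le(n+1)M^2e^{-R(t-Mn)}$. Theorem~\ref{thm:limit} completes the proof.
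\end{proof}

For rational agents, we obtain a guarantee by comparing an agent with a majority vote of her neighbors.

\begin{theorem}[Rational Agents on Any Network]
\label{thm:network}
Suppose that the sample laws are identical across agents and that the profile is plausible. An agent $i$ who observes $k\ge1$ others has $\rho_i\ge R_{1+\lceil k/2\rceil}$. If the network is strongly connected, $n\ge2$ and $\Delta=\max_i|N_i|$, then every agent satisfies
\[
R_1<R_{1+\lceil\Delta/2\rceil}\le\rho_i\le R_n<D_{\min}.
\]
In particular, the rate tends to $D_{\min}$ along any sequence of such networks with $\Delta\to\infty$.
\end{theorem}

\begin{proof}
Let the profile be $\kappa$-plausible. Put $m=1+\lceil k/2\rceil$ and use Lemma~\ref{lem:tests} with $r=R_m$. Consider the following $\F_{i,t+1}$-measurable guess $b$. If $G_{i,t}^f$ holds for some $f$, guess the first such $f$. Otherwise, guess a most frequent round-$t$ vote among $N_i$.

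We set aside two kinds of events. First, $G_{i,t}^f$ holds for some $f\ne\omega$ with probability at most $Me^{-rt}$. Second, let $j\in N_i$. A wrong vote by $j$ implies $d_{j,t}\ge\kappa$, so~\eqref{eq:onedoubt} gives
\[
\Prob(a_{j,t}\ne\omega,\ G_{j,t})\le(M/\kappa)\,e^{-rt}.
\]
Outside these events, $b\ne\omega$ forces $G_{i,t}$ to fail and at least $\lceil k/2\rceil$ neighbors to vote wrongly. For each of those neighbors $j$, the event $G_{j,t}$ fails as well. By~\eqref{eq:allfail} and a union bound over sets of neighbors, this has probability at most $2^kM^me^{-tm\varphi(r)}=2^kM^me^{-rt}$. Hence $\Prob(b\ne\omega)=O(e^{-rt})$, and Lemma~\ref{lem:plausible}(b) gives $\rho_i\ge R_m$.

If $j$ observes $i$, then Lemma~\ref{lem:plausible}(b) with $b=a_{i,t}$ gives $e_{j,t+1}\le e_{i,t}/\kappa$, so $\rho_j\ge\rho_i$. On a strongly connected network all rates are therefore equal. The remaining claims follow from Theorem~\ref{thm:limit} and~\eqref{eq:monotone}.
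\end{proof}

\section{Comparative Analysis}
\label{sec:comparative}

Three earlier works are closest to ours.

\begin{itemize}
\item \textbf{Harel, Mossel, Strack and Tamuz~\cite{HMST21}} study myopic agents with two states and identical sample laws. On the complete network, they bound the error from below through the single history in which everyone is always wrong. This leaves open whether the exponentially many other histories, with their disagreements and reversals, contribute more. Lemma~\ref{lem:step} controls all histories at once. Theorem~\ref{thm:main} shows that their Gaussian bound is exact for every $n$, and gives the exact rate for general sample laws.

\item \textbf{Huang, Strack and Tamuz~\cite{HST24}} allow forward-looking agents and general networks, with bounded likelihood ratios. They show that all agents in a strongly connected network have the same equilibrium rate, and bound it from above by a constant depending only on the sample laws. Theorem~\ref{thm:main} gives the exact equilibrium rate for two states on the complete network. Theorem~\ref{thm:network} gives a lower bound on other networks, which is asymptotically tight as the maximum degree grows.

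\item \textbf{Brandl~\cite{Bra25}} allows arbitrary strategies. He bounds the rate of the slowest agent independently of $n$, and designs strategies whose rate approaches $D_{\min}$ in large groups. We do not claim that limiting value for designed strategies as new. Theorems~\ref{thm:limit} and~\ref{thm:protocol} identify the optimum for each $n$, and Theorem~\ref{thm:main} shows that rational agents reach it.
\end{itemize}

We borrow several ideas from these works. The role of a long wrong consensus comes from~\cite{HMST21}. Deriving a limit for arbitrary strategies from an eventually correct history, and having agents follow a consensus unless their own evidence is strong, follow~\cite{Bra25}. Lemma~\ref{lem:plausible} and the last paragraph of the proof of Theorem~\ref{thm:network} are forms of the imitation principle and of the fact that confident agents act myopically~\cite{GK03,MST15,HST24}. The main new ingredients are the joint doubt $\Psi_t$ and the recursion of Lemma~\ref{lem:step}.

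\section{Numerical Results}
\label{sec:numerical}

For Gaussian samples the rates have a closed form, so no simulation is needed. Take two states with $P_f=\mathcal N(\mu_f,\sigma^2)$, and let $D=(\mu_0-\mu_1)^2/(2\sigma^2)$. Among laws $Q$ with mean $\mu$, the law $\mathcal N(\mu,\sigma^2)$ minimizes $\KL{Q}{P_f}$ for both states, with value $(\mu-\mu_f)^2/(2\sigma^2)$. Hence $\varphi(r)=(\sqrt D-\sqrt r)_+^2$, and solving $r=n\varphi(r)$ gives
\[
R_n=\frac{nD}{(1+\sqrt n)^2},\qquad \frac{R_n}{R_1}=\frac{4n}{(1+\sqrt n)^2}.
\]
Two agents who observe each other thus learn exactly $24-16\sqrt2\approx1.37$ times as fast as one. Table~\ref{tab:gauss} lists further values.

\begin{table}[ht!]
\caption{Rates for Gaussian samples as multiples of $R_1$, rounded to two decimals. In the star, the center and each other agent observe one another.}
\label{tab:gauss}
\centering\small
\begin{tabular}{lccccccc}
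\toprule
Number of agents $n$ & 2 & 3 & 4 & 9 & 25 & 100 & $\to\infty$\\
\midrule
All samples shared & 2 & 3 & 4 & 9 & 25 & 100 & $\infty$\\
Votes, complete network (exact) & 1.37 & 1.61 & 1.78 & 2.25 & 2.78 & 3.31 & 4\\
Votes, star network (lower bound) & 1.37 & 1.37 & 1.61 & 1.91 & 2.45 & 3.08 & 4\\
\bottomrule
\end{tabular}
\end{table}

Unequal agents are just as easy to handle. For two agents with noise levels $\sigma_1\le\sigma_2$ and corresponding divergences $D_1\ge D_2$, the rate solves
\[
r=(\sqrt{D_1}-\sqrt r)_+^2+(\sqrt{D_2}-\sqrt r)_+^2.
\]
It exceeds the better agent's own rate $D_1/4$ if and only if $\sigma_2<2\sigma_1$.

\section{Conclusion}
\label{sec:conclusion}

We determined how fast Bayesian agents learn when they all observe each other's votes. The rate solves $R=\Phi(R)$, which balances the probability of breaking a correct consensus against the probability of keeping a wrong one. The same number is the best rate that any protocol can guarantee to all agents.

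\paragraph{Limitations.} For rational agents on incomplete networks we prove bounds only, and we do not know whether the rate always equals $R$. With three or more states, Theorem~\ref{thm:main} needs identical sample laws, and we verify plausibility of equilibria only for $\delta<1/M$. The constant $K$ is $e^{O(n^2)}$, so our results describe a fixed group over a long horizon and say little about a large group over a short one. Finally, the proofs rely on samples being independent across agents given the state.

\appendix

\section{Proof of Lemma~\ref{lem:plausible}: Rational Votes Are Plausible}
\label{app:plausible}

\begin{proof}
(a) A myopic vote has posterior at least $1/M$.

Now fix a Nash equilibrium, an agent $i$ and a round $t$. Write $p=p_{i,t}$, $a=a_{i,t}$ and $p^*=\max_fp(f)$. We claim that almost surely
\begin{equation}
\label{eq:nash}
(1-\delta)\,p(a)+\delta\ge p^*.
\end{equation}
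Let $E\in\F_{i,t}$ be the event that~\eqref{eq:nash} fails. Consider the deviation in which, on $E$, agent $i$ votes for a fixed maximizer of $p$ in round $t$ and in all later rounds. Before round $t$, and outside $E$, she follows her original strategy, so play there is unchanged.

Multiply her payoff from round $t$ onward by $(1-\delta)/\delta^{t-1}$ and condition on $\F_{i,t}$. On $E$, the deviation earns $p^*$, while the original strategy earns at most $(1-\delta)p(a)+\delta<p^*$. The deviation would be strictly profitable if $\Prob(E)>0$. This proves~\eqref{eq:nash}.

If $\delta<1/M$, then~\eqref{eq:nash} gives $p(a)\ge(1/M-\delta)/(1-\delta)>0$. If $M=2$, then either $p(a)\ge1/2$, or $p^*=1-p(a)$ and~\eqref{eq:nash} gives $(2-\delta)p(a)\ge1-\delta$. In both cases $p(a)\ge(1-\delta)/(2-\delta)>0$.

(b) Keep the notation $p=p_{i,t}$ and $a=a_{i,t}$. If $a\ne b$, then $1-p(b)\ge p(a)\ge\kappa\ge\kappa(1-p(a))$. If $a=b$, then $1-p(b)\ge\kappa(1-p(a))$ holds trivially. Taking expectations gives $\Prob(b\ne\omega)\ge\kappa\,e_{i,t}$.
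\end{proof}

\section{Proof of Lemma~\ref{lem:tests}: Accuracy of Private Tests}
\label{app:tests}

\begin{proof}
We drop the index $i$. If $r\ge\KL{P_f}{P_g}$, then $\varphi^{fg}(r)=0$ and the empty event works.

Otherwise, let $\ell=\log(dP_g/dP_f)$. By Assumption~\ref{ass:kl}, it is integrable under both laws. For $\lambda\in[0,1]$, define
\[
z(\lambda)=\int e^{\lambda\ell}\,dP_f,\qquad dQ_\lambda=\frac{e^{\lambda\ell}}{z(\lambda)}\,dP_f,\qquad \theta(\lambda)=\int\ell\,dQ_\lambda.
\]
Since $e^{\lambda\ell}\le1+e^\ell$, dominated convergence shows that $z$ and $\theta$ are continuous on $[0,1]$. Also,
\[
\KL{Q_\lambda}{P_f}=\lambda\theta-\log z,\qquad \KL{Q_\lambda}{P_g}=-(1-\lambda)\theta-\log z.
\]
The second quantity equals $\KL{P_f}{P_g}>r$ at $\lambda=0$ and vanishes at $\lambda=1$. Fix $\lambda\in(0,1)$ at which it equals $r$. By the definition of $\varphi^{fg}$, we have $\KL{Q_\lambda}{P_f}\ge\varphi^{fg}(r)$.

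Let $L=\sum_{l=1}^t\ell(X_l)$ and $B=\{L<t\theta\}$. Writing $\E_\lambda$ for expectation under i.i.d.\ samples from $Q_\lambda$,
\begin{align*}
\Prob_g(B)&=\E_\lambda\big[z^te^{(1-\lambda)L}\one_B\big]\le z^te^{(1-\lambda)t\theta}=e^{-rt},\\
\Prob_f(B^c)&=\E_\lambda\big[z^te^{-\lambda L}\one_{B^c}\big]\le z^te^{-\lambda t\theta}=e^{-t\KL{Q_\lambda}{P_f}}\le e^{-t\varphi^{fg}(r)}.\qedhere
\end{align*}
\end{proof}

\end{document}
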